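\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Multi-Issue Final-Offer Arbitration Can Require Infinitely Many Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In zero-sum whole-package final-offer arbitration with a normal prior and Euclidean distance, two positively correlated issues are known to admit an optimal pure strategy. We show that in general not even a finite mixture of offers is optimal. Every optimal strategy has infinite support for three issues of equal variance and common correlation at most $-8/17$. The same holds for certain priors with many independent or positively correlated issues. For two issues of equal variance and correlation $\rho$, an optimal strategy needs at least a constant times $(1+\rho)^{-1/2}$ offers.
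\end{abstract}

\section{Introduction}
When a dispute goes to \textit{Final-Offer Arbitration (FOA)}, each party names a settlement and the arbiter imposes one of the two without amendment. \citet{stevens} proposed the procedure in the hope that the risk of losing outright would moderate the parties' demands. A party facing it needs to know what to offer, and would like the answer to be simple.

For a single issue it often is. In the models of \citet{farber} and \citet{brams}, the arbiter draws a fair settlement from a commonly known distribution and selects the nearer offer. Brams and Merrill give conditions for a pure equilibrium of the zero-sum game, and the normal distribution meets them. Other distributions can force the parties to randomize; see \citet{kilgour}, and \citet{mazalov} for solutions with discrete priors, where the payoff is discontinuous.

With several issues, \textit{Whole-Package FOA} has the arbiter choose between two vectors. \citet{wittman} gave conditions for an equilibrium to exist. The work closest to ours is that of \citet{powers}, who studies two issues, additive payoffs, a normal prior and Euclidean distance. He finds an explicit pair of offers and shows that it is the unique optimal pair when the correlation $\rho$ is positive. It remains a local equilibrium for a range of negative $\rho$, and for all $\rho>-1$ if the variances are equal. He proposes the $n$-issue game as a next step.

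One might expect that, where this solution fails, a lottery over a few packages would take its place. We show that it need not. The following results concern Powers's model with $n$ issues, a nonsingular normal prior and any sufficiently large strategy space.
\begin{enumerate}
\item With $n\ge3$ issues of equal variance and common correlation $\rho$, an optimal strategy uses either one offer or infinitely many. If $\rho\le-24/(25n-24)$, it must use infinitely many (Theorem~\ref{thmEqual}).
\item Positive correlation is no protection. Let three issues have standard deviation $5$ and the rest $1$, with a common correlation in $[0,n^{-2}]$. For all large $n$, every optimal strategy uses infinitely many offers (Theorem~\ref{thmPositive}). For each such $n$ and each $N$, more than $N$ offers are needed on an open set of positively correlated priors (Corollary~\ref{corOpen}).
\item With two issues of equal variance, every optimal strategy uses at least $\frac1{600}\sqrt{(1-\rho)/(1+\rho)}$ offers. For strategies allowed to lose one standard deviation of the fair total, this is the correct order as $\rho\to-1$, up to a squared logarithm (Theorem~\ref{thmTwo}).
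\end{enumerate}
We know of no earlier bounds of this kind for the model.

Analyticity is a classical tool for proving that optimal supports are finite \citep{karlin}. \citet{ewerhart} used it to prove that they are infinite in certain Tullock contests, and \citet{kuang} find infinite supports in multi-battle contests. There the support accumulates at zero effort, where the payoff is discontinuous. \citet{sun} obtain finite supports that grow as the noise in a contest vanishes. In our examples the payoff is continuous everywhere and analytic near all pairs of offers that are played. The infinite support comes from analyticity together with a rotational symmetry, and is reminiscent of the circles found by \citet{shamai} for optimal inputs to a Gaussian channel. Symmetry alone provides \emph{some} rotation-invariant optimal strategy. The work lies in excluding every finite one.

\section{Multi-Issue Final-Offer Arbitration}
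Player I, the minimizer, and Player II, the maximizer, choose offers from a compact set $S\subset\R^n$. The arbiter draws $\xi\sim N(0,\Sigma)$, with $\Sigma$ positive definite, and selects the offer nearer to $\xi$ in the Euclidean norm $|\cdot|$. Player I pays the sum of its components, and both players are risk-neutral. We divide payoffs by $\sqrt n$, so that an offer $x$ is worth $u\cdot x$, where $u=(1,\dots,1)/\sqrt n$. We may change coordinates orthogonally, carrying $u$ and $\Sigma$ along. Multiplying $\Sigma$ by $c^2$ multiplies offers and payoffs by $c$.

It is convenient to write Player I's offer as $-a$ and Player II's as $b$. Throughout,
\[
s=u\cdot a,\qquad t=u\cdot b,\qquad \sigma^2=(a+b)^T\Sigma(a+b),\qquad z=\frac{|b|^2-|a|^2}{2\sigma},
\]
with $z=0$ if $a=-b$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Psi=\Phi-\frac12$. Player I wins when $2\xi\cdot(a+b)<|b|^2-|a|^2$, so the expected payoff is
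\begin{equation}\label{eqk}
k(a,b)=t-(s+t)\Phi(z)=t\Phi(-z)-s\Phi(z)=\frac{t-s}{2}-(s+t)\Psi(z).
\end{equation}
The function $k$ is continuous, since $s+t\to0$ as $a+b\to0$, and $k(a,b)=-k(b,a)$.

A \emph{strategy} is a compactly supported probability measure $\mu$ on $\R^n$. The offers it \emph{uses} are the points of its support. Put
\[
G_\mu(a)=\int k(a,b)\,d\mu(b).
\]
We call $\mu$ \emph{$\delta$-optimal} if $G_\mu\ge-\delta$ on all of $\R^n$, and \emph{optimal} if it is $0$-optimal. Lemma~\ref{lemLocal} will show that, for the priors in the three results above, these optimal strategies are exactly those of Player II in the game on $S$, once $S$ contains a large enough ball. Those of Player I are their negatives.

Let $B_R$ be the closed ball of radius $R$ about the origin. We say $\mu$ is \emph{optimal on $B_R$} if it is supported in $B_R$ and $G_\mu\ge0$ there. A zero-sum game with continuous payoff and compact metric strategy spaces has a value and optimal mixed strategies \citep{glicksberg}. On $B_R$ the value is zero by antisymmetry, so such a $\mu$ exists.

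\section{Properties of Optimal Strategies}
In this section we scale so that the eigenvalues of $\Sigma$ lie in $[\ell^2,1]$, where $\ell>0$. Since $\ell|a+b|\le\sigma\le|a|+|b|$ and $|b|^2-|a|^2=(b-a)\cdot(b+a)$,
\begin{equation}\label{eqz}
\frac{\bigl||b|-|a|\bigr|}{2}\le|z|\le\frac{|b-a|}{2\ell}.
\end{equation}
If the eigenvalues of $\Sigma'$ are also at least $\ell^2$, then replacing $\Sigma$ by $\Sigma'$ changes $\log\sigma$ by at most $\|\Sigma-\Sigma'\|/(2\ell^2)$, in operator norm. The derivative of $\Phi(z)$ with respect to $\log\sigma$ has modulus $|z|\phi(z)\le1$. Hence
\begin{equation}\label{eqcont}
|k_\Sigma(a,b)-k_{\Sigma'}(a,b)|\le R\,\|\Sigma-\Sigma'\|/\ell^2\qquad(a,b\in B_R).
\end{equation}

We begin with the usual indifference property.
\begin{lemma}\label{lemSlack}
If $\mu$ and $\nu$ are both optimal, or both optimal on $B_R$, then $G_\mu=0$ on $\supp\nu$.
\end{lemma}
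\begin{proof}
We have $0\le\int G_\mu\,d\nu=-\int G_\nu\,d\mu\le0$, and $G_\mu$ is continuous and nonnegative on $\supp\nu$.
\end{proof}

For a strategy $\mu$ write $m=\int t\,d\mu$ and $m^-=\int t^-\,d\mu$, where $t^\pm=\max\{\pm t,0\}$. Let
\[
\eta=|\Sigma u-(u^T\Sigma u)u|,
\]
which vanishes when $u$ is an eigenvector. When $\eta$ is small, Player II has little use for offers of negative value.
\begin{lemma}\label{lemNeg}
If $\mu$ is optimal on $B_R$, then $m^-\le2R\sqrt\eta/\ell$.
\end{lemma}
\begin{proof}
Form $\Sigma^*$ by deleting the off-diagonal blocks of $\Sigma$ with respect to $\R u\oplus u^\perp$, and let $k^*$ be its payoff. The eigenvalues of $\Sigma^*$ lie in $[\ell^2,1]$, and $\|\Sigma-\Sigma^*\|=\eta$.

Let $a'=a+2s^-u$, so that $|a'|=|a|$. Then $k^*(a,b)=t-f(s+t)$ and $k^*(a',b)=t-f(|s|+t)$, where
\[
f(v)=v\Phi(\zeta),\qquad \zeta=\frac{|b|^2-|a|^2}{2\sqrt{A+(u^T\Sigma u)v^2}},\qquad f(0)=0,
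\]
and $A\ge0$ depends only on the component of $a+b$ in $u^\perp$. The function $f$ is continuous. For $v\ne0$ we have $f'(v)=\Phi(\zeta)-\tau\zeta\phi(\zeta)$ with $\tau\in[0,1]$. This is positive when $\zeta<0$. It is at least $\frac12$ when $\zeta\ge0$, because then $\Psi(\zeta)\ge\zeta\phi(\zeta)$. Thus
\[
k^*(a,b)-k^*(a',b)\ge s^-\,\mathbf 1_{\{|b|\ge|a|\}}.
\]
Integrate against $\mu\times\mu$. Since $\iint k(a,b)=0$ and $\iint k(a',b)\ge0$, inequality \eqref{eqcont} gives
\[
\frac{2R\eta}{\ell^2}\ge\iint s^-\mathbf 1_{\{|b|\ge|a|\}}\ge\frac1R\iint s^-t^-\mathbf 1_{\{|b|\ge|a|\}}\ge\frac{(m^-)^2}{2R}.\qedhere
\]
\end{proof}

The most extreme offer in use wins at most half the time against any other offer in use. If it is very far out, a somewhat smaller offer does better.
\begin{lemma}\label{lemTop}
Let $\mu$ be optimal on $B_R$ and let $r=\max\{|b|:b\in\supp\mu\}$. If $r\ge32$, then $m\le8r\Phi(-r/16)+m^-$.
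\end{lemma}
\begin{proof}
On the support, $0\le r+t\le2r$. Put $X=\int_{|b|>7r/8}(r+t)\,d\mu$. Take $a\in\supp\mu$ with $|a|=r$. Then $z\le0$ on the support, and $z\le-r/16$ when $|b|\le7r/8$, by \eqref{eqz}. As $G_\mu(a)=0$ and $s\le r$,
\[
m=\int(s+t)\Phi(z)\,d\mu\le\tfrac12X+2r\Phi(-r/16).
\]
Now take $a=\frac34ru$. Then $s+t\ge\frac34(r+t)-\frac14t^-$, and $\Phi(z)\ge\Phi(2)>\frac89$ when $|b|>7r/8$. So $G_\mu(a)\ge0$ gives $m\ge\frac23X-\frac14m^-$. Eliminating $X$ proves the claim.
\end{proof}

We can now remove the dependence on the strategy space.
\begin{lemma}\label{lemLocal}
For each $\ell\in(0,1]$ there are $R_0,\eta_0>0$, independent of $n$, such that the following holds whenever $\eta\le\eta_0$. Optimal strategies exist, and each is supported in $\{b:|b|<R_0,\ u\cdot b>0\}$. For every compact $S\supset B_{R_0}$, they are exactly Player II's optimal strategies in the game on $S$.
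\end{lemma}
\begin{proof}
Choose $R_1\ge32$ with $8r\Phi(-r/16)<\ell/10$ for all $r\ge R_1$, and set $R_0=2R_1$. Let $\mu$ be optimal on $B_{R_0}$. By Lemma~\ref{lemNeg}, a small enough $\eta_0$ ensures $m^-<\frac{\ell}{50}\Phi(-R_0/\ell)<\ell/100$.

For $a=\ell u$, inequality \eqref{eqz} gives $z\ge-1$ for every $b$. So $G_\mu(a)\ge0$ gives $m\ge\ell\Phi(-1)-m^-$, and $m-m^->\ell/10$ because $\Phi(-1)>1/7$. By Lemma~\ref{lemTop}, $\mu$ is supported in $B_{R_1}$. It follows from \eqref{eqz} that
\begin{equation}\label{eqfar}
G_\mu(a)\ge m-2|a|\Phi(-|a|/4)>0\qquad(|a|\ge2R_1).
\end{equation}
If $|a|\le R_0$ and $s\le0$, then $|z|\le R_0/\ell$, and
\[
G_\mu(a)\ge\int t\Phi(-z)\,d\mu\ge m\Phi(-R_0/\ell)-m^->0.
\]
Hence $\mu$ is optimal, and all zeros of $G_\mu$ lie in the set named in the lemma.

Both $\mu$ and its negative are available in $S$, so the game on $S$ has value zero. Finally, let $\nu$ be any strategy with $G_\nu\ge0$ on $B_{R_0}$. Then $\int G_\mu\,d\nu=-\int G_\nu\,d\mu\le0$, so $\nu$ is supported on the zeros of $G_\mu$. It is therefore optimal on $B_{R_0}$, and hence optimal. This applies both to optimal strategies and to Player II's optimal strategies on $S$.
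\end{proof}

\section{Infinite Support with Equally Correlated Issues}
A vector orthogonal to $u$ trades some issues against others and leaves the total unchanged. Suppose the prior is isotropic on a plane of such trades. We show that an optimal strategy which makes any use of the plane must use a dense set of directions in it. By a \emph{sector} of a plane we mean the nonzero vectors whose angles lie in a given nonempty open interval.

\begin{theorem}\label{thmSector}
Let $W\subset u^\perp$ be a two-dimensional subspace with $\Sigma w=\lambda w$ for all $w\in W$, and let $P$ be the orthogonal projection onto $W$. Let $\mu$ be optimal and supported in $\{b:u\cdot b>0\}$. If $\mu(Pb\ne0)>0$, then $\mu(Pb\in C)>0$ for every sector $C$ of $W$.
\end{theorem}
\begin{proof}
Where $s,t>0$ the payoff is smooth. Its derivative with respect to $a$ in the direction $u$ is $g(a,b)-\frac12$, where
\[
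g(a,b)=-\Psi(z)+(s+t)\phi(z)\left(\frac s\sigma+\frac{z\,u^T\Sigma(a+b)}{\sigma^2}\right).
\]
Exchanging $a$ and $b$ reverses the sign of $z$, so
\begin{equation}\label{eqpos}
g(a,b)+g(b,a)=\frac{(s+t)^2\phi(z)}{\sigma}>0.
\end{equation}
Let $M=\{b\in\supp\mu:Pb\ne0\}$, and suppose that some sector has no mass. We will show that
\begin{equation}\label{eqzero}
\int_Mg(a,b)\,d\mu(b)=0\qquad\text{for every }a\in M.
\end{equation}
Integrating over $a\in M$ then contradicts \eqref{eqpos}, since $\mu(M)>0$.

Identify $W$ with $\mathbb C$ so that the negative real axis lies in the missing sector. For some $\gamma\in(0,\pi/2)$, almost every $b\in M$ has $Pb=r_be^{i\beta}$ with $r_b>0$ and $|\beta|\le\pi-2\gamma$. Fix $a\in M$ and put $r_a=|Pa|$. For real $\theta$ let $a_\theta$ be obtained from $a$ by replacing $Pa$ with $r_ae^{i\theta}$. Define
\[
F(\theta)=\int_Mg(a_\theta,b)\,d\mu(b).
\]

\noindent\textbf{Claim 1:} $F$ is constant on $\R$.

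\noindent\textbf{Proof of Claim 1:} A rotation of $W$, extended by the identity on $W^\perp$, fixes $u$ and commutes with $\Sigma$. It therefore carries $\mu$ to an optimal strategy. By Lemma~\ref{lemSlack}, $G_\mu(a_\theta)=0$, so $a_\theta$ minimizes $G_\mu$. Differentiating in the direction $u$ gives $\int g(a_\theta,b)\,d\mu(b)=\frac12$. The part of this integral where $Pb=0$ does not depend on $\theta$.

\medskip
\noindent\textbf{Claim 2:} The restriction of $F$ to $(-\gamma,\gamma)$ extends holomorphically to the strip $|\operatorname{Re}\theta|<\gamma$, and $F(i\tau)\to0$ as $\tau\to\infty$.

\noindent\textbf{Proof of Claim 2:} For the pair $(a_\theta,b)$, the numbers $s$, $t$, $\Delta=(|b|^2-|a|^2)/2$ and $v=u^T\Sigma(a_\theta+b)$ do not depend on $\theta$, the last because $\Sigma u\perp W$. Thus $g(a_\theta,b)=E_b(1/\sigma)$, where
\[
E_b(\zeta)=-\Psi(\Delta\zeta)+(s+t)\phi(\Delta\zeta)(s\zeta+\Delta v\zeta^3).
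\]
The functions $E_b$ are entire and vanish at $0$. They are bounded on each disc, uniformly in $b\in\supp\mu$. Moreover,
\[
\sigma^2=A_b+4\lambda r_ar_b\cos^2\frac{\theta-\beta}{2},
\]
where $A_b$ is the minimum of $\sigma^2$ over real $\theta$. If $\ell^2$ is the least eigenvalue of $\Sigma$, then $A_b\ge\ell^2(s+t)^2\ge\ell^2s^2>0$.

For $\theta$ in the strip write $(\theta-\beta)/2=x+iy$, so that $|x|\le(\pi-\gamma)/2$. The number
\[
\cos(x+iy)=\cos x\cosh y-i\sin x\sinh y
\]
has argument at most $|x|$ in absolute value, and modulus at least $\cos x\cosh y$. Hence $\sigma^2$ lies in $A_b+\{w:|\arg w|\le\pi-\gamma\}$. This set misses $(-\infty,0]$, and its points have modulus at least $A_b\sin\gamma$. With the principal square root, $1/\sigma$ is therefore holomorphic on the strip and bounded uniformly in $b$. It tends to $0$ along $\theta=i\tau$, because $r_ar_b>0$. The claim follows by dominated convergence.

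\medskip
By the identity theorem the extension of $F$ is constant on the strip, and by Claim 2 the constant is $0$. By Claim 1, $F$ vanishes on all of $\R$. Taking $\theta=\arg Pa$ gives \eqref{eqzero}.
\end{proof}

When the issues are interchangeable, every plane of trades is isotropic.

\begin{theorem}\label{thmEqual}
Let $n\ge3$ issues have a common variance and a common correlation $\rho\in(-\frac1{n-1},1)$. Optimal strategies exist, and each optimal $\mu$ is of one of two kinds:
\begin{enumerate}
\item[(i)] $\mu$ is the pure strategy $b^*=\sqrt{\frac\pi2u^T\Sigma u}\;u$;
\item[(ii)] the projection of $\mu$ onto every two-dimensional subspace of $u^\perp$ gives positive mass to every sector. In particular, $\mu$ uses infinitely many offers.
\end{enumerate}
If $\rho\le-24/(25n-24)$, every optimal strategy is of kind (ii).
\end{theorem}
\begin{proof}
The vector $u$ is an eigenvector, so $\eta=0$ and Lemma~\ref{lemLocal} applies after scaling. Now scale so that $u^T\Sigma u=1$, and put $c=\sqrt{\pi/2}=1/(2\phi(0))$. On $u^\perp$ the matrix $\Sigma$ acts as the scalar
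\[
\lambda=\frac{1-\rho}{1+(n-1)\rho}.
\]

Suppose first that $\mu$ is concentrated on $\R u$. Here we repeat the single-issue calculation of \citet{brams}. For $s\le-c$ we have $k(su,cu)\ge c$. For $s>-c$,
\[
k(su,cu)=c-(s+c)\Phi\Bigl(\frac{c-s}2\Bigr).
\]
The subtracted term is strictly log-concave, and is stationary at $s=c$, where it equals $c$. So $k(su,cu)>0$ for $s\ne c$. Now $0\le G_\mu(cu)=-\int k(b,cu)\,d\mu(b)$ forces (i).

Otherwise there is $f\in u^\perp$ with $\mu(f\cdot b\ne0)>0$. Suppose a nonzero $e\in u^\perp$ had $e\cdot b=0$ almost surely. Then $e$ and $f$ would span a plane on which the projection of $\mu$ is confined to a line but not to the origin, contrary to Theorem~\ref{thmSector}. So no such $e$ exists, and Theorem~\ref{thmSector} applies to every plane in $u^\perp$. This gives (ii).

Finally, $\rho\le-24/(25n-24)$ means $\lambda\ge25$. Against $b^*=cu$ take $a=2cu+\frac32ce$, with $e$ a unit vector in $u^\perp$. Then $|a|^2-|b^*|^2=\frac{21}4c^2$ and $\sigma^2=(9+\frac94\lambda)c^2>64c^2$. Hence $|z|<21c/64$, and
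\[
\Phi(z)\ge\tfrac12-|z|\phi(0)>\tfrac12-\tfrac{21}{128}>\tfrac13.
\]
So $k(a,b^*)=c-3c\Phi(z)<0$, and $b^*$ is not optimal.
\end{proof}

Both kinds occur. Any deviation against $b^*$ lies in a plane containing $u$. When $\rho>0$, the game on that plane has equal variances and positive correlation in suitable coordinates, so $b^*$ is optimal by \citet[Theorem 5.1]{powers}.

\section{Infinite Support with Positively Correlated Issues}
Negative correlation served above to make the fair total much more predictable than its division among the issues. The same effect arises when a few uncertain issues are packaged with many predictable ones.

\begin{theorem}\label{thmPositive}
There is an $n_0$ such that the following holds for all $n\ge n_0$. Let three issues have standard deviation $5$ and the other $n-3$ have standard deviation $1$. Let all pairs have the same correlation $\rho\in[0,n^{-2}]$. Then the conclusions of Lemma~\ref{lemLocal} hold with a radius independent of $n$, and every optimal strategy uses infinitely many offers.
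\end{theorem}
\begin{proof}
Let $d=(5,5,5,1,\dots,1)$ and $D=\diag(d)$, so that $\Sigma=(1-\rho)D^2+\rho dd^T$. Uniformly in $\rho$,
\begin{equation}\label{eqnear}
\|\Sigma-D^2\|=O(1/n),\qquad|D^2u-u|=24\sqrt{3/n}.
\end{equation}
For large $n$ the eigenvalues of $\Sigma$ therefore lie in $(\frac12,26)$, and $\eta\to0$. Applying Lemma~\ref{lemLocal} to $\Sigma/26$ proves the first assertion. Let $R$ be the resulting radius.

Let $V$ be the plane of vectors that are constant on the first three coordinates and constant on the rest. Then $V^\perp=W_1\oplus W_2$, where $W_1$ and $W_2$ consist of the vectors of sum zero supported on the respective groups. Their dimensions are $2$ and $n-4\ge2$. Each is orthogonal to $u$ and $d$, and $\Sigma$ acts on each as a scalar. By Theorem~\ref{thmSector}, a finitely supported optimal strategy projects to zero on every plane in $W_1$ or $W_2$. It is thus supported in $V$.

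Suppose that such strategies $\mu_n$ exist for infinitely many $n$, each for some admissible $\rho$. Let $e=(1,1,1,0,\dots,0)/\sqrt3$ and $f=(1,-1,0,\dots,0)/\sqrt2$. Let $e'$ be the unit vector in $V\cap u^\perp$ with $e'\cdot e>0$. Since $u\cdot e=\sqrt{3/n}$, we have $|e'-e|\to0$. Identify the span of the orthonormal vectors $u,e',f$ with $\R^3$. By \eqref{eqnear}, the matrix of the quadratic form $\Sigma$ on this span tends to
\[
\Sigma_\infty=\diag(1,25,25).
\]
In these coordinates each $\mu_n$ is supported in the disc $B_R\cap\{x_3=0\}$. A subsequence converges weakly to a strategy $\mu$ on the same disc. By \eqref{eqcont} and the continuity of $k$, the inequality $G_{\mu_n}(a)\ge0$ passes to the limit for each $a\in\R^3$. So $\mu$ is optimal for $\Sigma_\infty$, with $u$ the first basis vector.

Up to an orthogonal change of coordinates, this is the three-issue game with common variance $17$ and common correlation $-8/17$. By Theorem~\ref{thmEqual}, the projection of $\mu$ onto $u^\perp$ gives mass to every sector. But that projection lies on a line, which is a contradiction.
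\end{proof}

The proof uses exact symmetry, but the need for many offers survives when the symmetry is broken.

\begin{corollary}\label{corOpen}
For every sufficiently large $n$ and every $N$, there is a nonempty open set of $n\times n$ covariance matrices, with all entries positive, for which optimal strategies exist and each uses more than $N$ offers.
\end{corollary}
\begin{proof}
Take $\Sigma$ from Theorem~\ref{thmPositive} with $\rho=n^{-2}$. For large $n$, Lemma~\ref{lemLocal} applies with one radius on a neighborhood of $\Sigma$. Suppose matrices $\Sigma_j\to\Sigma$ had optimal strategies using at most $N$ offers. A weak limit of these would use at most $N$ offers, and by \eqref{eqcont} it would be optimal for $\Sigma$. This contradicts the theorem.
\end{proof}

\section{The Number of Offers with Two Issues}
We return to two issues, with a common variance $\sigma_0^2$ and correlation $\rho\in(-1,0]$. Choose the unit so that $\sigma_0^2(1-\rho)=1$. In the basis $u$, $(1,-1)/\sqrt2$ we then have
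\[
\Sigma=\diag(\eps^2,1),\qquad\eps=\sqrt{\frac{1+\rho}{1-\rho}}\le1.
\]
Here $\eps$ is the standard deviation of the value $u\cdot\xi$ of the fair settlement. Since $\eta=0$, Lemma~\ref{lemLocal} applies. Let $N(\eps,\delta)$ be the least number of offers used by a $\delta$-optimal strategy, possibly infinite.

We first check that the values of the offers cannot all shrink with $\eps$.
\begin{lemma}\label{lemScale}
Every $\delta$-optimal strategy satisfies $\int\sqrt{t^+}\,d\mu\ge\frac1{15}-\delta$.
\end{lemma}
\begin{proof}
Consider $a_\pm=(1,\pm1)$ and any $b=(t,y)$. For at least one sign we have $\sigma\ge|y\pm1|\ge1$, and hence $z\ge-1$.

For both signs, $t\Phi(-z)\le\min\{t^+,\sqrt2\}\le2^{1/4}\sqrt{t^+}$. This is clear for $t\le\sqrt2$. If $t=\sqrt2+2v$ with $v>0$, then $z\ge v$ by \eqref{eqz}, and
\[
t\Phi(-z)\le(\sqrt2+2v)\cdot\tfrac12e^{-v^2/2}\le\tfrac{\sqrt2}2+e^{-1/2}<\sqrt2.
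\]
Averaging $G_\mu(a_+)$ and $G_\mu(a_-)$ now gives
\[
-\delta\le2^{1/4}\int\sqrt{t^+}\,d\mu-\tfrac12\Phi(-1).
\]
The result follows since $\frac12\Phi(-1)>0.0793>2^{1/4}/15$.
\end{proof}

On the other hand, a large demand made with high probability can be undercut.
\begin{lemma}\label{lemCut}
If a $\delta$-optimal strategy plays finitely many offers $b_i=(t_i,y_i)$ with probabilities $p_i$, then $\sum_ip_i^2t_i^+\le\frac52(\eps+\delta)$.
\end{lemma}
\begin{proof}
Let Player I choose $a_i=(t_i-2\eps,-y_i)$ with probability $p_i$. For the pair $(a_i,b_j)$, write $v_{ij}$, $\sigma_{ij}$ and $z_{ij}$ for $s+t$, $\sigma$ and $z$. Then
\[
v_{ij}=t_i+t_j-2\eps,\qquad\sigma_{ij}^2=\eps^2v_{ij}^2+(y_i-y_j)^2
\]
are symmetric in $i$ and $j$. Whenever $v_{ij}\ne0$,
\[
z_{ij}+z_{ji}=2\eps v_{ij}/\sigma_{ij}.
\]
Since $\Psi$ is odd and increasing, $v_{ij}(\Psi(z_{ij})+\Psi(z_{ji}))\ge0$ for all $i,j$. Also $v_{ii}\Psi(z_{ii})=2\Psi(1)|t_i-\eps|$. By the last form of \eqref{eqk},
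\[
-\delta\le\sum_{i,j}p_ip_jk(a_i,b_j)=\eps-\sum_{i,j}p_ip_jv_{ij}\Psi(z_{ij})\le\eps-2\Psi(1)\sum_ip_i^2|t_i-\eps|.
\]
Now use $2\Psi(1)>\frac23$ and $t_i^+\le|t_i-\eps|+\eps$.
\end{proof}

These two lemmas give the lower bound below. For the upper bound we thin out an optimal strategy by matching moments on a hierarchy of cubes, in the spirit of the multipole method of \citet{greengard}. We use Carath\'eodory's theorem in this form: the mean of a bounded random vector in $\R^d$ is a convex combination of at most $d+1$ of its values.

\begin{theorem}\label{thmTwo}
For $0<\eps\le1$ and $\delta\ge0$,
\[
N(\eps,\delta)\ge\frac1{600(\eps+\delta)}.
\]
There is an absolute constant $C$ such that, for $0<\delta\le1$,
\[
N(\eps,\delta)\le\frac C\delta\log^2\frac2{\eps\delta}.
\]
In particular $N(\eps,\eps)$ is of order $1/\eps$, up to a factor $\log^2(2/\eps)$.
\end{theorem}
\begin{proof}
The lower bound is trivial for $\delta>1/600$. Otherwise, suppose a $\delta$-optimal strategy uses $N<\infty$ offers. Lemmas~\ref{lemScale} and \ref{lemCut} and the Cauchy--Schwarz inequality give
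\[
\Bigl(\frac{39}{600}\Bigr)^2\le\Bigl(\sum_ip_i\sqrt{t_i^+}\Bigr)^2\le\frac52N(\eps+\delta).
\]
The bound follows because $\frac25\cdot39^2>600$.

For the upper bound let $\mu$ be optimal. All implied constants below are absolute. Lemmas~\ref{lemLocal} and \ref{lemScale} give $m^-=0$ and $m\ge1/225$. Choose $R_1\ge32$ with $8r\Phi(-r/16)<1/225$ for $r\ge R_1$. By Lemma~\ref{lemTop}, $\mu$ is supported in $B_{R_1}$. Inequality \eqref{eqfar} holds for any strategy on $B_{R_1}$ with the same $m$. It therefore suffices to find such a strategy $\nu$, using few offers, with $|G_\nu-G_\mu|\le\delta$ on $B_{2R_1}$.

For $b=(t,y)$ and $a=(s,y')$ define the points of $\R^3$
\[
p(b)=(\tfrac12|b|^2,\eps t,y),\qquad q(a)=(\tfrac12|a|^2,-\eps s,-y'),\qquad x=p(b)-q(a).
\]
Then
\[
k(a,b)=t-(s+t)\Omega(x)=t-\frac{x_2\Omega(x)}\eps,\qquad\Omega(x)=\Phi\left(\frac{x_1}{\sqrt{x_2^2+x_3^2}}\right).
\]
Extend $\Omega$ by $1$ and $0$ on the two halves of the $x_1$-axis, and set $\Omega(0)=\frac12$. The normal tail and its derivatives decay faster than any power, so $\Omega$ is smooth on $\R^3\setminus\{0\}$. It is homogeneous of degree zero. Hence its fourth derivatives are $O(|x|^{-4})$, and $x_2\Omega(x)$ is Lipschitz on $\R^3$.

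Fix positive integers $J$ and $L$. Start with a half-open cube of side $O(1)$ containing $p(B_{R_1})$, and call $\mu(p^{-1}Q)$ the mass of a cube $Q$. Split into eight every cube of mass greater than $1/L$, and repeat, stopping at depth $J$. At most $L$ cubes are split at each depth, so there are at most $8JL$ final cubes.

For each final cube $Q$, replace the part of $\mu$ on $p^{-1}Q\cap B_{R_1}$ by a nonnegative measure on $O(1)$ points of that set. By Carath\'eodory's theorem we can preserve the integral of every polynomial in $p(b)$ of degree at most four. The result is a strategy $\nu$ using $O(JL)$ offers. Since $t$ is linear in $p(b)$, the value of $m$ is unchanged.

Fix $a\in B_{2R_1}$, so that $|s+t|=O(1)$. Let a final cube $Q$ have side $h$ and distance $d$ from $q(a)$. On $Q$, the product of $s+t$ with a cubic Taylor polynomial of $\Omega$ is integrated exactly. The contribution of $Q$ to $|G_\nu(a)-G_\mu(a)|$ is thus at most its mass times $O(\min\{1,(h/d)^4\})$.

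At any one depth there are $O(j^2)$ cubes with $(j-1)h\le d<jh$, so these factors sum to $O(1)$. The final cubes of mass at most $1/L$ therefore contribute $O(J/L)$ in all. The other final cubes have depth $J$, and by the Lipschitz bound they contribute $O(2^{-J}/\eps)$ in all. With a large constant $C'$, the choices $J=\lceil\log_2(C'/(\eps\delta))\rceil$ and $L=\lceil C'J/\delta\rceil$ make the total error at most $\delta$.
\end{proof}

\section{Conclusions}
The pure solution for two positively correlated issues has no general counterpart among finite lotteries. With three negatively correlated issues, or with many independent ones, there are normal priors for which every finite lottery can be exploited. With two issues of equal variance, Powers's pair remains a local equilibrium as $\rho\to-1$, yet the number of offers needed for optimal play grows without bound.

Several questions remain. The number $n_0$ in Theorem~\ref{thmPositive} comes from a compactness argument, and we have no estimate for it. The upper bound in Theorem~\ref{thmTwo} concerns nearly optimal play only, and we do not know whether two issues always admit an exactly optimal strategy of finite support. Nor do we know whether the optimal strategy in Theorem~\ref{thmEqual}(ii) is unique.

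\end{document}
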